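# A Short Proof of the Null Limit of the Kernel CUSUM Process for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sang and Li (2025) showed that, without a structural break, their kernel CUSUM process converges weakly to a weighted sum of squared Brownian bridges. We give a one-page proof under the same assumptions, namely i.i.d. data and a finite second moment. The only distributional limit theorem it uses is the central limit theorem in $\mathbb R^p$. It needs no invariance principle, tightness argument or truncation of the spectrum. We also derive the consistency of the test and the limit laws of the break date estimator from one expansion of the CUSUM norm. The published forms of these two limit laws require amendments, which we supply.

**Keywords:** Change point analysis; Coupling; Doob's inequality; Mean embedding; Reproducing kernel Hilbert space

## 1 Introduction

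This article concerns the limit theory of cumulative sum (CUSUM) tests for a structural break in functional data. Berkes et al. (2009) tested for a break in the mean function through a few principal component scores, and Aue et al. (2009) studied the associated estimator of the break date. Sharipov et al. (2016) and Aue et al. (2018) worked with the norm of the whole CUSUM process instead. Sang and Li (2025) applied this construction to kernel embeddings of the observations, so that the test responds to changes in the entire distribution. Their main result, Theorem 3.1, gives the null limit from which the critical values are computed.

The literature offers three routes to such a limit. The first quotes an invariance principle in Hilbert space, such as that of Kuelbs (1973), which leaves all the work to the quoted result. The second proves that principle by projection, as in Chen and White (1998) and Sharipov et al. (2016). One applies the multivariate Donsker theorem to $p$ coordinates, bounds the other coordinates by a maximal inequality, and lets $p\to\infty$. The usual proof of Donsker's theorem in turn needs the central limit theorem, an oscillation estimate and a compactness criterion in path space.

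The third route couples block sums with Gaussian variables. It appears in Major (1978) for real variables and in Philipp (1980) for Banach spaces; see also Dabrowski et al. (1984). Philipp takes the infinite-dimensional central limit theorem as a hypothesis and reconstructs the entire sequence on a new probability space. The idea of coupling blocks belongs to these authors, and our proof is a reduced form of it.

We make three contributions. First, we show that a mean-square coupling of one block follows directly from the finite-dimensional central limit theorem. The reason is that a normalized block sum has exactly the same second moment as its Gaussian limit. Second, we obtain the null limit by repeating this coupling over blocks of one fixed length and applying Doob's inequality. Third, we treat fixed and shrinking breaks together through an expansion that holds at every candidate date. No preliminary consistency proof is needed, and the covariance operators before and after the break may differ.

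We write $\xrightarrow{d}$ and $\xrightarrow{\mathcal L}$ for weak convergence of random vectors and random functions, and $\overset{d}{=}$ for equality in law. For a path $x$ on $[0,1]$, we put $\|x\|_\infty=\sup_\tau\|x(\tau)\|$.

Section 2 fixes the setting and lists the classical facts behind the main proof. Section 3 states the results, and Section 4 concludes. Complete proofs are in the Supplementary Material that follows the references.

## 2 Problem Setup

### 2.1 Nested Hilbert spaces

Let $X_1,\dots,X_n$ be independent random elements of a separable Hilbert space $\mathcal H$. Let $\kappa$ be a positive definite kernel on $\mathcal H$, and let $\mathfrak M$ be its reproducing kernel Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The mean embedding of $X$ is $\mu=\mathrm E\,\kappa(X,\cdot)$.

Each $\kappa(X_i,\cdot)$ is understood to be a random element of a separable closed subspace of $\mathfrak M$. This is presupposed by the expansion (5) of Sang and Li (2025). It is automatic for continuous kernels such as the Gaussian kernel $\exp(-\gamma\|f-g\|_{\mathcal H}^2)$.

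### 2.2 Covariance operator

**Assumption 1.** $X_1,\dots,X_n$ are independent copies of a random function $X$.

**Assumption 2.** $\mathrm E\,\kappa(X,X)<\infty$.

Put $\epsilon_i=\kappa(X_i,\cdot)-\mathrm E\,\kappa(X_i,\cdot)$ and $s_k=\epsilon_1+\dots+\epsilon_k$, with $s_0=0$. Under these assumptions, let $\theta_\nu$ be the eigenvalues of $\Sigma=\mathrm E(\epsilon_1\otimes\epsilon_1)$. Using an orthonormal eigenbasis, we regard each $\epsilon_i$ as an element of $\ell^2$, appending zeros if the basis is finite. Its coordinates are centered and uncorrelated with variances $\theta_\nu$, and

$$
v:=\sum_\nu\theta_\nu=\mathrm E\|\epsilon_1\|^2\le \mathrm E\,\kappa(X,X)<\infty .
$$

Let $W_1,W_2,\dots$ be independent standard Brownian motions on $[0,1]$, and set $W=(\theta_\nu^{1/2}W_\nu)_{\nu\ge1}$. Since $\mathrm E\sum_\nu\theta_\nu\|W_\nu\|_\infty^2<\infty$, the process $W$ has continuous paths in $\ell^2$ and $\mathrm E\|W\|_\infty^2<\infty$. The processes $B_\nu(\tau)=W_\nu(\tau)-\tau W_\nu(1)$ are independent Brownian bridges, and

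$$
R(\tau):=\sum_{\nu=1}^\infty\theta_\nu B_\nu^2(\tau)=\|W(\tau)-\tau W(1)\|^2. \tag{1}
$$

### 2.3 Classical tools

Besides the i.i.d. central limit theorem in $\mathbb R^p$, the main proof uses three textbook facts.

**(T1) Skorohod's representation.** Let $Y_m$ and $Y$ be random real sequences. Suppose that, for every $p$, the first $p$ coordinates of $Y_m$ converge in distribution to those of $Y$. Then there are copies of $Y_m$ and $Y$ on one probability space for which every coordinate converges almost surely (Billingsley, 1999, Example 2.4 and Theorem 6.7).

**(T2) Doob's inequality.** For independent centered elements $\zeta_i$ of a separable Hilbert space,

$$
\mathrm E\max_{k\le N}\Big\|\sum_{i\le k}\zeta_i\Big\|^2\le4\sum_{i\le N}\mathrm E\|\zeta_i\|^2 .
$$

This is the scalar inequality summed over coordinates.

**(T3) Lipschitz test functions.** On a separable metric space, weak convergence is equivalent to convergence of the expectations of all bounded Lipschitz functions (Dudley, 2002, Theorem 11.3.3).

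## 3 Methodology and Theoretical Results

The statistics of Sang and Li (2025) are built from

$$
C_k=\sum_{i=1}^k\kappa(X_i,\cdot)-\frac kn\sum_{i=1}^n\kappa(X_i,\cdot).
$$

They are $S_k=\|C_k\|^2$, $d_n(\tau)=S_{\lfloor n\tau\rfloor}$ and $T_n=\sup_\tau d_n(\tau)/n$. Our theorem numbers match theirs. The first result is the main theorem, with its hypotheses and conclusion unchanged.

**Theorem 3.1.** *If Assumptions 1 and 2 hold, then*

$$
\frac{d_n}{n}\xrightarrow{\mathcal L}\sum_{\nu=1}^\infty\theta_\nu B_\nu^2
$$

*in $D[0,1]$ with the Skorohod topology. In particular, $T_n\xrightarrow{d}\sup_\tau R(\tau)$.*

**Remark 1.** The proof cuts the sample into blocks of length $m$. Suppose that a normalized block sum lies within root mean square distance $\rho_m$ of a Gaussian element. By (T2), the two resulting random walks lie within root mean square distance $2\rho_m$ in the uniform norm, whatever the dimension and the number of blocks.

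This one estimate replaces both the tightness argument inside Donsker's theorem and the tail bound of the projection route. Unlike Philipp (1980), we need neither an infinite-dimensional central limit theorem as input nor a joint construction for all $n$. Our comparison is with these published routes, as the supplement containing the proofs of Sang and Li was not available to us.

We turn to the alternative of a single break.

**Assumption 3.** The $X_i$ are independent, with law $P_1$ for $i\le k^*=\lfloor n\tau^*\rfloor$ and law $P_2$ for $i>k^*$, where $0<\tau^*<1$. Both laws satisfy Assumption 2, and their mean embeddings satisfy $\delta:=\mu_2-\mu_1\ne0$.

For a characteristic kernel, as used by Sang and Li, $\delta\neq0$ is equivalent to $P_1\ne P_2$. They also require the covariance operators $\Sigma_1,\Sigma_2$ of the two embedded laws to be equal, which we do not. The laws are fixed unless stated otherwise.

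**Theorem 3.2.** *If Assumption 3 holds, then $T_n\to\infty$ in probability.*

Let $\hat k_n$ be the smallest maximizer of $S_k$ over $1\le k\le n$, and let $\hat\tau_n=\hat k_n/n$. Put $\beta(x)=\tau^*x$ for $x\ge0$ and $\beta(x)=(1-\tau^*)|x|$ for $x<0$. Take independent elements $\epsilon_i^{(l)}$, for $l=1,2$ and $i\ge1$, distributed as $\kappa(X,\cdot)-\mu_l$ under $P_l$. Define

$$
G(j)=-\|\delta\|^2\beta(j)+
\begin{cases}
\sum_{i=1}^{|j|}\langle\delta,\epsilon_i^{(1)}\rangle,& j<0,\\[2pt]
-\sum_{i=1}^{j}\langle\delta,\epsilon_i^{(2)}\rangle,& j\ge0 .
\end{cases}
$$

**Theorem 3.3.** *If Assumption 3 holds, then:*

*(i) $\hat\tau_n\to\tau^*$ in probability.*

*(ii) The samples and $G$ can be realized on one probability space so that $\mathbb P(\hat k_n-k^*\text{ maximizes }G)\to1$. Hence $\hat k_n-k^*\xrightarrow{d}\arg\max_{j\in\mathbb Z}G(j)$ whenever this maximizer is almost surely unique.*

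Uniqueness holds, for example, when $\langle\delta,\kappa(X,\cdot)\rangle$ has no atoms under either law. The last result lets the break shrink.

**Theorem 3.4.** *Let Assumption 3 hold with laws depending on $n$, where $\|\delta_n\|\to0$ and $n\|\delta_n\|^2\to\infty$. Suppose that $\kappa(X,X)$ is uniformly integrable over these laws, and that $\sigma_l^2=\lim_n\langle\Sigma_l\delta_n,\delta_n\rangle/\|\delta_n\|^2$ exists for $l=1,2$. Then:*

*(i) $\hat\tau_n\to\tau^*$ in probability.*

*(ii) $\|\delta_n\|^2(\hat k_n-k^*)\xrightarrow{d}\arg\max_{x\in\mathbb R}U(x)$, where*

$$
U(x)=-\beta(x)+\{\sigma_1\mathbb 1(x<0)+\sigma_2\mathbb 1(x\ge0)\}\widetilde W(x)
$$

*and $\widetilde W$ is a two-sided standard Brownian motion.*

When $\Sigma_1=\Sigma_2$, this is the limit given by Sang and Li.

**Remark 2.** Theorems 3.3 and 3.4 amend the printed statements in four places.

1. The printed walk $G$ uses copies of the same errors on both sides, with a plus sign. The right branch should use the post-break errors with a minus sign.
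2. The printed Theorem 3.3 asserts convergence to the smallest maximizer of $G$ even when there are ties. Section S.3 gives a counterexample.
3. We read the printed condition $n\|\delta_n\|^2\to0$ as a misprint for $n\|\delta_n\|^2\to\infty$, the condition in Theorem 2.4 of Aue et al. (2018).
4. We add uniform integrability, to make Assumption 2 uniform over laws that vary with $n$. It holds for every bounded kernel.

None of these amendments concerns Theorem 3.1.

## 4 Conclusion

The null limit of the kernel CUSUM process follows from a coupling of one block and one use of Doob's inequality. The passage from finite to infinite dimension costs only an application of Fatou's lemma. Under a break, one expansion of $\|C_k\|$ gives the rate of the break date estimator and both of its limit laws. The arguments use no special feature of the kernel, so they apply equally to mean breaks in independent, square-integrable data in any separable Hilbert space.

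## Supplementary Material

### S.1 Proof of Theorem 3.1

Lemma 8.3 of Bickel and Freedman (1981) obtains a mean-square coupling from convergence of second moments and weak convergence in the norm topology. Here coordinatewise convergence suffices, by the classical Fatou argument for mean convergence (see Novinger, 1972).

**Lemma S.1.** *There are random elements $A_m\overset d=m^{-1/2}s_m$ and $\Gamma\overset d=W(1)$ on one probability space such that $\rho_m^2:=\mathrm E\|A_m-\Gamma\|^2\to0$.*

*Proof.* The central limit theorem in $\mathbb R^p$ and (T1) give elements with these laws such that each coordinate of $A_m$ converges almost surely to that of $\Gamma$. We have $\mathrm E\|A_m\|^2=\mathrm E\|\Gamma\|^2=v$, so the parallelogram law gives

$$
\rho_m^2=4v-\mathrm E\|A_m+\Gamma\|^2 .
$$

Fatou's lemma, applied to the expectation and the sum over coordinates, gives $\liminf_m\mathrm E\|A_m+\Gamma\|^2\ge\mathrm E\|2\Gamma\|^2=4v$. ∎

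*Proof of Theorem 3.1.* Let $Z(\tau)=n^{-1/2}s_{\lfloor n\tau\rfloor}$. Fix $m$, and let $\pi(\tau)=(m/n)\lfloor n\tau/m\rfloor$ round time down to the end of a block. We pass from $Z$ to $Z\circ\pi$, then to $W\circ\pi$, and then to $W$.

*From $Z$ to $Z\circ\pi$.* The two sums differ by fewer than $m$ terms. Hence, as $n\to\infty$,

$$
\mathrm E\|Z-Z\circ\pi\|_\infty^2\le\frac{m^2}{n}\,\mathrm E\max_{i\le n}\|\epsilon_i\|^2
\le m^2\Big\{n^{-1/2}+\mathrm E\big[\|\epsilon_1\|^2\mathbb 1(\|\epsilon_1\|^2>\sqrt n)\big]\Big\}\to0. \tag{2}
$$

*From $Z\circ\pi$ to $W\circ\pi$.* Take independent copies $(A^{(j)},\Gamma^{(j)})$ of the pair $(A_m,\Gamma)$, and set

$$
Z'(\tau)=\sqrt{m/n}\sum_{1\le j\le n\tau/m}A^{(j)},\qquad
W'(\tau)=\sqrt{m/n}\sum_{1\le j\le n\tau/m}\Gamma^{(j)} .
$$

Both $Z$ and $W$ have i.i.d. increments over the blocks, so $Z'\overset d=Z\circ\pi$ and $W'\overset d=W\circ\pi$. The differences $A^{(j)}-\Gamma^{(j)}$ are independent and centered, so (T2) gives

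$$
\mathrm E\|Z'-W'\|_\infty^2\le4\,\frac mn\Big\lfloor\frac nm\Big\rfloor\rho_m^2\le4\rho_m^2. \tag{3}
$$

*From $W\circ\pi$ to $W$.* Since $|\tau-\pi(\tau)|\le m/n$, uniform continuity and dominated convergence give

$$
\mathrm E\|W\circ\pi-W\|_\infty^2\to0\qquad(n\to\infty). \tag{4}
$$

Now put $(\Phi x)(\tau)=\|x(\tau)-\tau x(1)\|$, so that $\|\Phi x-\Phi y\|_\infty\le2\|x-y\|_\infty$. By (1), $\Phi W=\sqrt R$. Since $C_k=s_k-(k/n)s_n$, we have $\|\sqrt{d_n/n}-\Phi Z\|_\infty\le\|Z(1)\|/n$, and this bound has mean at most $\sqrt v/n$.

Let $F$ be bounded and 1-Lipschitz for the Skorohod metric on $D[0,1]$. It is then 1-Lipschitz for the uniform metric, which is larger. Using (3) for the middle step, we obtain

$$
\big|\mathrm EF(\sqrt{d_n/n})-\mathrm EF(\sqrt R)\big|
\le\frac{\sqrt v}{n}+2\,\mathrm E\|Z-Z\circ\pi\|_\infty+4\rho_m+2\,\mathrm E\|W\circ\pi-W\|_\infty .
$$

By (2) and (4), the right side tends to $4\rho_m$ as $n\to\infty$. Letting $m\to\infty$, Lemma S.1 and (T3) give $\sqrt{d_n/n}\xrightarrow{\mathcal L}\sqrt R$. The theorem follows because squaring and taking the supremum are continuous on $D[0,1]$. ∎

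### S.2 Proofs of Theorems 3.2–3.4

Write $\Delta=\|\delta\|$. In all three theorems, $n\Delta^2\to\infty$ and $\mathrm E\|\epsilon_i\|^2\le\bar v$ for some constant $\bar v$. By (T2),

$$
M:=\max_{k\le n}\|s_k\|=O_P(\sqrt n)=o_P(n\Delta).
$$

A direct calculation gives

$$
C_k=-a_k\delta+s_k-\frac kns_n,\qquad a_k=\frac{\min(k,k^*)\{n-\max(k,k^*)\}}{n}. \tag{5}
$$

Thus $\|C_k+a_k\delta\|\le2M$ for all $k$, and

$$
\|C_{k^*}\|=n\Delta\{\tau^*(1-\tau^*)+o_P(1)\}. \tag{6}
$$

*Proof of Theorem 3.2.* Combine (6) with $T_n\ge\|C_{k^*}\|^2/n$. ∎

Like Dümbgen (1991) and Ben Hariz et al. (2007), we study the estimator through the norm rather than its square. For $j\in J_n=\{1-k^*,\dots,n-k^*\}$, put $w_j=s_{k^*+j}-s_{k^*}$ and

$$
Q_n(j)=\Delta\big(\|C_{k^*+j}\|-\|C_{k^*}\|\big),\qquad G_n(j)=-\Delta^2\beta(j)-\langle\delta,w_j\rangle .
$$

Then $\hat k_n-k^*$ maximizes $Q_n$.

**Lemma S.2.** *There are random variables $\eta_n=o_P(1)$ such that*

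$$
|Q_n(j)-G_n(j)|\le\eta_n(1+\Delta^2|j|)\qquad\text{for all }j\in J_n. \tag{7}
$$

*Moreover, $\Delta^2\hat\jmath=O_P(1)$ for any maximizer $\hat\jmath$ of $Q_n$.*

*Proof.* We begin with a standard bound of the type due to Hájek and Rényi (1955). Let $c=\min(\tau^*,1-\tau^*)/2$ and $L_n=\max_{j\in J_n}(\Delta\|w_j\|-c\Delta^2|j|)$. Suppose that $L_n>L>0$ and that the maximum is attained at $j$. Choose $l\ge0$ with $2^lL\le L+c\Delta^2|j|<2^{l+1}L$. Then $|j|\le2^{l+1}L/(c\Delta^2)$ and $\|w_j\|>2^lL/\Delta$. Applying (T2) on each side of $k^*$ gives

$$
\mathbb P(L_n>L)\le\sum_{l\ge0}8\bar v\,\frac{2^{l+1}L}{c\Delta^2}\,\frac{\Delta^2}{4^lL^2}=\frac{32\bar v}{cL}.
$$

Hence $L_n=O_P(1)$.

By (6), we may work on the event $C_{k^*}\ne0$. With $k=k^*+j$, we have the identity

$$
\|C_k\|-\|C_{k^*}\|=\langle u_k,C_k-C_{k^*}\rangle,\qquad u_k=\frac{C_k+C_{k^*}}{\|C_k\|+\|C_{k^*}\|},\qquad\|u_k\|\le1 .
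$$

Let $u=\delta/\Delta$. From $\|C_k+a_k\delta\|\le2M$ we get $\big|\|C_k\|-a_k\Delta\big|\le2M$, and so $\big\|C_k+\|C_k\|u\big\|\le4M$. Therefore $\|u_k+u\|\le8M/\|C_{k^*}\|$ for every $k$.

Next, $|a_{k^*}-a_k-\beta(j)|\le|j|/n$, so (5) gives

$$
C_k-C_{k^*}=\beta(j)\delta+w_j+e_j,\qquad\|e_j\|\le|j|(\Delta+M)/n .
$$

Consequently,

$$
\begin{aligned}
|Q_n(j)-G_n(j)|&=\Delta\big|\langle u_k+u,\beta(j)\delta+w_j\rangle+\langle u_k,e_j\rangle\big|\\
&\le\frac{8M}{\|C_{k^*}\|}\big(L_n+2\Delta^2|j|\big)+\Big(\frac1n+\frac M{n\Delta}\Big)\Delta^2|j| .
\end{aligned}
$$

Together with (6), $M=o_P(n\Delta)$ and $L_n=O_P(1)$, this proves (7).

Finally, $\beta(j)\ge2c|j|$ implies $G_n(j)\le L_n-c\Delta^2|j|$. Thus

$$
0=Q_n(0)\le Q_n(\hat\jmath)\le L_n+\eta_n-(c-\eta_n)\Delta^2|\hat\jmath|,
$$

which gives $\Delta^2\hat\jmath=O_P(1)$. ∎

From now on, $\hat\jmath=\hat k_n-k^*$. Since $n\Delta^2\to\infty$, the lemma proves part (i) of both Theorems 3.3 and 3.4.

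*Proof of Theorem 3.3(ii).* Draw all samples from one independent sequence indexed by $\mathbb Z$, with law $P_1$ at indices $\le0$ and law $P_2$ at positive indices. Take $X_i$ to be the term with index $i-k^*$. Then $G_n$ is the restriction to $J_n$ of a single copy of $G$.

By the strong law, $G(j)\to-\infty$ as $|j|\to\infty$. So $G$ has a smallest maximizer $j_0$, and there is an almost surely positive gap between its largest and second largest values. On the event $j_0\in J_n$, whose probability tends to one, $Q_n(\hat\jmath)\ge Q_n(j_0)$. There, (7) gives

$$
0\le G(j_0)-G(\hat\jmath)\le\eta_n\big(2+\Delta^2|j_0|+\Delta^2|\hat\jmath|\big)=o_P(1).
$$

With probability tending to one this is smaller than the gap, and then $\hat\jmath$ maximizes $G$. ∎

*Proof of Theorem 3.4(ii).* This proof uses three further standard results about real-valued processes.

(a) For each $n$, let $\zeta_{n1},\zeta_{n2},\dots$ be centered i.i.d. variables, with uniformly integrable squares and variances tending to $\sigma^2$. If $N_n\to\infty$, then $N_n^{-1/2}\sum_{i\le N_nx}\zeta_{ni}$ converges weakly to $\sigma$ times Brownian motion, in the uniform norm on compact intervals (Prokhorov, 1956). The case $\sigma=0$ follows from (T2).

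(b) A continuous Gaussian process on an interval whose increments all have nonzero variance has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

(c) Suppose that processes on $\mathbb R$ converge weakly, in the uniform norm on compact sets, to a continuous process with an almost surely unique maximizer. Then any $O_P(1)$ sequence of their maximizers converges in distribution to that maximizer (van der Vaart and Wellner, 1996, Theorem 3.2.2).

Let $j(x)$ be $x/\Delta^2$ rounded toward zero, and set $Q_n=0$ outside $J_n$. Then $\Delta^2\hat\jmath$ maximizes $x\mapsto Q_n(j(x))$. On any compact set, $j(x)\in J_n$ for all large $n$, and

$$
G_n(j(x))=-\beta(\Delta^2j(x))-\Delta\langle u,w_{j(x)}\rangle .
$$

The variables $\langle u,\epsilon_i\rangle^2\le2\kappa(X_i,X_i)+2\,\mathrm E\,\kappa(X_i,X_i)$ are uniformly integrable. Apply (a), with $N_n=\Delta^{-2}$, to the two independent sides of $k^*$. It shows that $G_n(j(\cdot))$ converges weakly to $U$ on compact sets. By (7), so does $Q_n(j(\cdot))$.

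The process $U$ is continuous and tends to $-\infty$ as $|x|\to\infty$, so it has a maximizer. On a side with $\sigma_l=0$, we have $U<U(0)$ away from the origin. Applying (b) to the rest of the line shows that the maximizer is unique. Lemma S.2 and (c) complete the proof. ∎

### S.3 Ties in Theorem 3.3

Take the Gaussian kernel, $\tau^*=1/2$ and $n$ even. Let each $X_i$ take one of two values $f\ne g$. Let $\xi_i=\mathbb 1(X_i=f)$ have mean $3/8$ before the break and $5/8$ after it, and put $h=\kappa(f,\cdot)-\kappa(g,\cdot)$. Then $\delta=h/4$ and $\Sigma_1=\Sigma_2=\frac{15}{64}h\otimes h$, so all assumptions of Sang and Li hold.

Here $S_k=\|h\|^2c_k^2$, where $c_k=\sum_{i\le k}\xi_i-k\bar\xi$ and $\bar\xi$ is the sample mean. Fix $K$. With probability tending to one, $c_k<0$ for all $|k-k^*|\le K$. A tie in that range then forces $\bar\xi$ to be a fraction with denominator at most $2K$. By the central limit theorem, this event has vanishing probability.

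By Lemma S.2, $S_k$ therefore has a unique maximizer with probability tending to one. The substitution $\xi_i\mapsto1-\xi_{n+1-i}$ preserves the law of the sample and sends $S_k$ to $S_{n-k}$. Hence every limit law of $\hat k_n-k^*$ is symmetric.

On each side of the origin, $G$ takes steps $\pm\|h\|^2/8$, upward with probability $3/8$. The printed walk, built from pre-break errors, has the same law. Let $j_-$ and $j_+$ be the smallest and largest maximizers of $G$. Reflection gives $j_-\overset d=-j_+$.

Because the drift is negative, the event $G(0)=G(2)=\max G$ has positive probability, so $\mathbb P(j_-<j_+)>0$. If $j_-$ were symmetric, we would have $j_-\overset d=j_+$. Together with $j_-\le j_+$, this would force $j_-=j_+$ almost surely. Thus $j_-$ is not symmetric, and $\hat k_n-k^*$ does not converge in distribution to the smallest maximizer of $G$.
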